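# Model-free Bearing-only Formation Tracking of Autopiloted Vehicles with Constant-velocity Leaders and No Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives two communication-free, bearing-only formation tracking protocols that use no vehicle model. Each follower is an unknown system that accepts a throttle and a heading. It has bounded speed, settles to a steady velocity when its command is held, and is smooth and exponentially stable near a command that matches the leaders' unknown constant velocity. Sensing is undirected, the target is bearing localizable, and the followers share a compass. Suppose each steady velocity is an unknown current plus motion along the commanded heading, at an unknown speed that increases with throttle. Then the first protocol reaches the target from every initial state. It converges exponentially for a small constant gain, and one vanishing gain works for all such fleets at once. The second protocol tolerates small departures from this steady-state form. The results cover mixed fleets of underactuated ships and of aircraft with stall and turn-rate limits. Collisions are not assumed absent, but their avoidance is not guaranteed.

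## I. Introduction

Bearing-only formation tracking lets vehicles follow moving leaders using passive sensors and no radio. It has been developed one vehicle model at a time. Single and double integrators were treated in [2], [3]. For nonholonomic agents, the leaders' velocity was known in [2] and estimated through communication in [4]. Tran and Kim [1] removed both requirements for kinematic agents, and named underactuated surface vehicles as a direction for further work.

Recently, Song, Liu and Feng [5] treated fully actuated Euler–Lagrange agents, using bearing rates, each agent's own state and a known regressor. For underactuated vessels there is an output-regulation design [6], and an angle-constrained design that steers hand points using relative displacements [7]. Each of these controllers is built for particular equations of motion.

A real vehicle is usually commanded through an autopilot, and its response is poorly known. This paper shows that a qualitative description of that response is enough. The setting is that of [1]: an undirected graph, a common frame, and leaders with one unknown constant velocity.

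The first contribution, Theorem 1, is a single protocol for every fleet of stable vehicles (Assumption 2) whose steady motion through the surrounding medium follows the commanded heading (Assumption 3). The protocol uses no range, bearing rate, velocity measurement or model. The vehicles may be underactuated, non-minimum-phase, of any relative degree, and unable to stop. Convergence is exact and holds from every initial state. With the gain $(1+t)^{-1/4}$, read from a common clock, the protocol has nothing to tune.

Second, Theorem 2 gives a slower protocol that tolerates small unknown asymmetries, such as a crab angle. Third, we verify the assumptions for underactuated ships with diagonal inertia, unknown nonlinear damping and unknown constant currents, under a sufficiently damped PD heading autopilot. This answers the surface-vehicle question of [1] for that model. For a planar aircraft model, the admissible range of leader speeds is sharp up to its endpoints.

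Low-gain regulation of unknown stable plants is classical [8], [9], as is letting the gain vanish [10]. Model-free practical coordination of passive agents appears in [11]. These results do not apply directly here. The plant integrates velocity, and its set of steady velocities is not convex. Moreover, the slope of the bearing feedback is unbounded at short range and vanishes at long range. We combine the bearing potential of [2] with a convexity inequality of Zames–Falb type [12], which never differentiates a bearing.

Section II formulates the problem. Sections III and IV analyze the two protocols. Section V treats examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

*Notation.* The Euclidean norm is $|\cdot|$. A follower variable without an index is stacked over all followers. We write $x\asymp y$ if each is at most a constant times the other. The map $\Pi$ projects each follower's block onto the closed ball of radius 2.

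### A. Graph and bearings

Consider $n$ agents in $\mathbb R^d$, $d\ge2$, with an undirected graph $(\mathcal V,\mathcal E)$ and neighbor sets $\mathcal N_i$. The target consists of distinct points $p_i^*(t)=p_i^*(0)+v_ct$. The leaders satisfy $p_i=p_i^*$. Put $\delta_i=p_i-p_i^*$, $z_{ij}=p_j-p_i$ and $g_{ij}=z_{ij}/|z_{ij}|$. Stars denote target values.

If $z_{ij}=0$, we let $g_{ij}=-g_{ji}$ be any vector of norm at most one, measurable in time. The results hold for every such choice.

**Assumption 1.** The target is bearing localizable [13]: the form $\sum_{\{i,j\}\in\mathcal E}|(I-g^*_{ij}g_{ij}^{*\top})(\delta_j-\delta_i)|^2$ is positive definite in the followers' errors $\delta$.

This is the condition $\mathcal B_{ff}>0$ of [1], which follows from the rigidity assumed there. As in [1], [2], define
$$r_i=\sum_{j\in\mathcal N_i}(g_{ij}-g^*_{ij}),\qquad U(\delta)=\sum_{\{i,j\}\in\mathcal E}\big(|z_{ij}|-g^*_{ij}\cdot z_{ij}\big).$$

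**Lemma 1.** Under Assumption 1, $U$ is convex and Lipschitz, and $-r\in\partial U(\delta)$. Near zero, $r=-Q\delta+O(|\delta|^2)$ with $Q$ positive definite. There are $\gamma,L>0$ such that
$$|r|\le L\min(1,|\delta|),\qquad \gamma|\delta|\min(1,|\delta|)\le U(\delta)\le-r\cdot\delta. \tag{1}$$

*Proof.* Each summand is convex and Lipschitz in $z_{ij}$, with subgradient $g_{ij}-g_{ij}^*$. At zero, $U$ and its gradient vanish. Its Hessian $Q$ is the form in Assumption 1 with edge weights $1/|z_{ij}^*|$. This gives a quadratic lower bound near zero, which convexity extends linearly along rays. The bound on $r$ follows from its boundedness and local smoothness. The last inequality is the subgradient inequality between $\delta$ and $0$. ∎

### B. Problem formulation

Follower $i$, together with its autopilot, accepts a throttle and a heading,
$$a_i=(\tau_i,h_i)\in\mathcal A=[0,1]\times\mathbb S^{d-1}.$$
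For every initial state and piecewise continuous command, it produces a locally absolutely continuous path $p_i$ for all future time.

**Assumption 2 (stable vehicle).** There is a map $\Psi_i:\mathcal A\to\mathbb R^d$ for which the following hold after an initial transient. The length of the transient may depend on the initial state and the command, but the constants may not.

(a) The speed $|\dot p_i|$ is bounded by a constant.

(b) For every $\eta>0$ there are $\rho,T>0$ such that, if $a_i$ is within $\rho$ of some $a\in\mathcal A$ throughout $[t-T,t]$, then $|\dot p_i(t)-\Psi_i(a)|\le\eta$.

(c) There is a *trim* $a_i^*=(\tau_i^*,h_i^*)$ with $0<\tau_i^*<1$ and $\Psi_i(a_i^*)=v_c$. Near it, the vehicle has a finite-dimensional $C^1$ model
$$\dot x_i=f_i(x_i,a_i),\qquad \dot p_i=v_i(x_i,a_i),$$
with $f_i(0,a_i^*)=0$ and $\partial_xf_i(0,a_i^*)$ Hurwitz. Precisely, for every $\eta>0$ there is $\rho>0$ such that, if $|a_i-a_i^*|\le\rho$ for all large $t$, then for all large $t$ the motion obeys this model with $|x_i|\le\eta$.

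Away from the trim, no equations and no settling rate are assumed.

**Assumption 3 (steady velocity).** For $a=(\tau,h)$,
$$\Psi_i(a)=c_i+\varphi_i(\tau)h+\Delta_i(a),\qquad |\Delta_i(a)|\le\theta|a-a_i^*|,$$
where $\varphi_i\in C^1[0,1]$, $\varphi_i(0)>0$ and $\varphi_i'>0$.

Here $c_i$ is a current or wind, and $\varphi_i$ is a speed curve. We call the vehicles *symmetric* if $\theta=0$. In that case a trim exists exactly when
$$\varphi_i(0)<|v_c-c_i|<\varphi_i(1). \tag{2}$$

**Problem 1.** Generate $a_i$ from $\{g_{ij},g^*_{ij}\}_{j\in\mathcal N_i}$ so that $\delta\to0$ and $\dot\delta\to0$ from every initial state. Neither $v_c$ nor any object in Assumptions 2 and 3 is known to the protocol.

## III. Formation Tracking Control of Symmetric Vehicles

### A. Proposed formation tracking control protocol

Call a gain $\varepsilon(t)\in(0,1]$ *admissible* if it is $C^1$ and nonincreasing, and $|\dot\varepsilon|\le\varepsilon^5$ for large $t$. Then $\int^\infty\varepsilon^3=\infty$. Write $\varepsilon_\infty=\lim\varepsilon(t)$. Constants are admissible, and so is $(1+t)^{-\alpha}$ for $0<\alpha\le1/4$.

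All followers use the same gain and run
$$\dot\xi_i=\varepsilon^3(r_i+\zeta_i-\xi_i),\qquad \dot\zeta_i=\varepsilon^3(\Pi\xi_i-\zeta_i), \tag{3}$$
$$\dot w_i=\xi_i+\varepsilon r_i-w_i, \tag{4}$$
with $|\zeta_i(0)|\le2$. Equation (3) is a saturated form of a familiar damping filter; compare [7, eq. (14)].

Each follower converts $w_i$ into commands in consecutive cycles, which need not be synchronized between followers. A cycle starting at $t_0$ lasts $\varepsilon(t_0)^{-1/2}$. Let $w^0=w_i(t_0)$.

* **Cruise**, if $|w^0|\ge1$. Command the heading $w_i/|w_i|$ and the throttle $|w_i|-1$, clipped to $[0,1]$. End the cycle early if $|w_i|$ falls to $1/2$.
* **Tack**, if $|w^0|<1$. Command throttle $0$. Choose a unit vector $e\perp w^0$, and hold each of the headings $w^0\pm\sqrt{1-|w^0|^2}\,e$ for half of the cycle.

Tacking is pulse-width modulation. It produces low mean speeds from a vehicle that cannot slow down.

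The bearings enter only (3) and (4), and they enter affinely. For the vehicles of Section V, Filippov's existence theorem [14] therefore gives solutions for all future time, even through coincidences. All statements below concern every solution defined for all future time.

### B. Stability analysis

Let $s_i(\varrho)$ equal $\varphi_i(0)\varrho$ on $[0,1]$, $\varphi_i(\varrho-1)$ on $[1,2]$, and $\varphi_i(1)$ beyond. Put
$$F_i(w)=c_i-v_c+s_i(|w|)\frac{w}{|w|},\qquad w_i^*=(1+\tau_i^*)h_i^*,$$
with $F_i$ extended continuously at zero. Then $F(w^*)=0$. Write $\tilde\xi=\xi-w^*$ and $\tilde\zeta=\zeta-w^*$. Let $\mu>0$ be the minimum of all $\varphi_i(0)$ and all values of the $\varphi_i'$.

**Lemma 2.** The map $F$ is Lipschitz and is the gradient of a convex function $G\ge0$. It is $C^1$ near $w^*$, and its Jacobian $J$ at $w^*$ is symmetric with $J\ge\mu I$. Also,
$$|F_i(w)|\ge\mu|\Pi w-w_i^*|,\qquad F(\xi)\cdot(\xi-\Pi\xi)\ge0.$$
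For $\xi$ in a bounded set and $\zeta=\Pi\zeta$, we have $G(\xi)\asymp|\tilde\xi|^2$, $|F(\xi)|\asymp|\tilde\xi|$, and
$$D:=F(\xi)\cdot(\xi-\zeta)-F(\zeta)\cdot(\Pi\xi-\zeta)\ge\text{const}\cdot|\xi-\zeta|^2 .$$

*Proof.* Take $G_i(w)=(c_i-v_c)\cdot w+\int_0^{|w|}s_i$, shifted so that $G_i(w_i^*)=0$, and let $G=\sum G_i$. The function $s_i$ is nondecreasing, and $s_i(\varrho)-\mu\varrho$ is nondecreasing on $[0,2]$. So $G_i$ is convex, and it is $\mu$-strongly convex on the ball of radius 2. Its minimizer $w_i^*$ is interior to that ball, and $F=F\circ\Pi$. This gives the bounds on $F$, $G$ and $J$. Finally,
$$D=(F(\Pi\xi)-F(\zeta))\cdot(\Pi\xi-\zeta)+F(\xi)\cdot(\xi-\Pi\xi).$$
The first term is at least $\mu|\Pi\xi-\zeta|^2$. The second is at least $\sum_i(\varphi_i(1)-|v_c-c_i|)\,|\xi_i-\Pi\xi_i|$, and these coefficients are positive. ∎

*Asymptotic convention.* From now on, $X=O(Y)$ means that there are $\kappa,\varepsilon_0>0$ such that $|X|\le\kappa Y$ for all large $t$, for every admissible gain with $\varepsilon_\infty<\varepsilon_0$ and every solution. We write $X=o(Y)$ if this holds for every $\kappa>0$, with $\varepsilon_0$ depending on $\kappa$. Only the meaning of "large $t$" may depend on the gain and the solution. In particular, gain thresholds never depend on the initial state.

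We repeatedly use the following fact, proved by differentiating $x/\sigma$. If $b,\sigma>0$, $\int^\infty b=\infty$ and $\dot\sigma=o(b\sigma)$, then
$$\dot x\le-bx+b\,O(\sigma)\quad\Longrightarrow\quad x\le O(\sigma). \tag{5}$$
The same holds with $o$ in place of $O$.

Under (3), $|\zeta_i|\le2$ always, so $\xi=O(1)$ and $\dot\xi=O(\varepsilon^3)$. The next lemma describes how the vehicles respond to such a signal. Put $K=3/(\mu\min_i\tau_i^*)$.

**Lemma 3.** Let Assumptions 1–3 hold, and let commands be generated from (4) with $\xi=O(1)$ and $\dot\xi=O(\varepsilon^3)$.

(i) Uniformly for $t\le t'\le t+1/\varepsilon(t)$,
$$\Big|\delta(t')-\delta(t)-\int_t^{t'}F(\xi)\Big|\le K\theta\int_t^{t'}|F(\xi)|+o(1/\varepsilon). \tag{6}$$

(ii) There is a $C^1$ map $\hat F$ near $w^*$, with Jacobian $\hat J$ at $w^*$, such that $|\hat F-F|\le K\theta|F|$. If $\tilde\xi=o(1)$, there are signals $y,q$ and fixed matrices $A,B$, with $A$ Hurwitz, such that
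$$\begin{aligned}
\dot y&=Ay+\varepsilon Br+e_1, &\qquad \dot q&=\hat F(\xi)+\varepsilon\hat Jr+e_2,\\
\delta&=q+O(|y|), &\qquad \dot\delta&=\hat F(\xi)+O(|y|).
\end{aligned} \tag{7}$$
Here $e_1,e_2=o(|y|+\varepsilon|r|)+O(|\dot\xi|)$. Moreover, $y=O(\varepsilon)$ and $e_2=o(\varepsilon)$.

*Proof.* (i) By (5), $w-\xi=O(\varepsilon)$. Thus $w_i$ varies by $O(\varepsilon)$ during a cycle, and no late cycle ends early. A cycle consists of at most two pieces, on each of which the command is within $O(\varepsilon)$ of a constant $a$. Each piece has length of order $\varepsilon^{-1/2}$. By Assumption 2(a),(b), the mean of $\dot p_i$ over it is $\Psi_i(a)+o(1)$.

The mean of $\dot\delta_i$ over the cycle is therefore $F_i(w^0)+o(1)$, plus the mean of the values $\Delta_i(a)$. In cruise, $|a-a_i^*|\le2|\Pi w^0-w_i^*|$. In a tack, $|a-a_i^*|\le3$ and $|w^0-w_i^*|\ge\tau_i^*$. In both cases, $|\Delta_i(a)|\le K\theta|F_i(w^0)|$.

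For each follower, $[t,t']$ consists of whole cycles and remainders of length $O(\varepsilon^{-1/2})$. On this interval, $\xi$ varies by $O(\varepsilon^2)$. Summing gives (6).

(ii) If $\tilde\xi=o(1)$, every follower eventually cruises near its trim, so Assumption 2(c) applies. Adjoin (4) to the local models. This gives a $C^1$ system with state $X=(x,w)$, input $\xi+\varepsilon r$ and output $\dot\delta$. Let $(A,B,C)$ be its linearization at the trim. The matrix $A$ is block triangular and Hurwitz.

By the implicit function theorem, constant inputs $u$ near $w^*$ have equilibria $\chi(u)$, with $\chi\in C^1$. They attract a common neighborhood of the trim state. Let $\hat F(u)$ be the output at $\chi(u)$, so that $\hat J=-CA^{-1}B$. By Assumption 2(b), $\hat F_i$ equals $\Psi_i-v_c$ at the corresponding cruise command. The bound on $\hat F-F$ follows as in (i).

Set $y=X-\chi(\xi)$, which is $o(1)$. First-order expansion gives the equation for $\dot y$, together with $\dot\delta=\hat F(\xi)+Cy+o(|y|)$. Then $q=\delta-CA^{-1}y$ satisfies (7). Applying (5) to a Lyapunov norm for $A$ gives $y=O(\varepsilon)$, and hence $e_2=o(\varepsilon)$. ∎

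We also need a substitute for the invariance principle that tolerates small errors.

**Lemma 4.** Suppose $W,S\ge0$ and $\dot W\le b\,(o(1)-S)$, where $b>0$ and $\int^\infty b=\infty$. Divide time into consecutive windows $I$ with $\int_Ib\le1$. Call $I$ *quiet* if $\int_IbS\le\eta'\int_Ib$. Suppose that for every $\eta>0$ there is $\eta'>0$ such that, for small $\varepsilon_\infty$, every late quiet window contains a time with $W\le\eta$. Then $W=o(1)$.

*Proof.* We may take $\eta'\le\eta$ and the $o(1)$ term at most $\eta'/2$. Across a window that is not quiet, $W$ falls by at least $\frac{\eta'}2\int_Ib$. Hence a late quiet window occurs. Within any window, $W$ rises by at most $\eta/2$. So $W\le3\eta/2$ at the end of that quiet window and at the end of every later window. Thus $W\le2\eta$ from then on. ∎

When checking this hypothesis on a quiet window, we let $o(\cdot)$ also include factors that tend to zero with $\eta'$.

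**Theorem 1.** Let Assumptions 1–3 hold with $\theta=0$. There are $\varepsilon^*,\lambda>0$, independent of the initial state, with the following property. For every admissible gain with $\varepsilon_\infty<\varepsilon^*$, every solution under the protocol (3), (4) satisfies
$$|\delta(t)|+|\dot\delta(t)|+|a(t)-a^*|\le C_0\exp\Big(-\lambda\int_0^t\varepsilon^3\Big)$$
for all large $t$, where $C_0$ depends on the solution. In particular:

1. Every constant gain below $\varepsilon^*$ gives exponential convergence from every initial state.
2. The gain $\varepsilon=(1+t)^{-1/4}$ solves Problem 1 for all fleets, graphs, targets and leader velocities that satisfy these hypotheses.

*Proof.* Here $\hat F=F$ and $\hat J=J$. For a signal $x$, define its moving average by
$$\dot{\bar x}=\varepsilon(x-\bar x),\qquad \bar x(0)=x(0).$$
Let $\bar U$ be the average of $U(\delta(t))$, and put $\nu=\dot{\bar\delta}=\varepsilon(\delta-\bar\delta)$. The subgradient inequality and Jensen's inequality give
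$$r\cdot(\delta-\bar\delta)\le U(\bar\delta)-U(\delta)\le\bar U-U(\delta).$$
Therefore
$$\dot{\bar U}\le-r\cdot\nu. \tag{8}$$
This holds at coincidences too, and it involves only an averaged velocity. Since $\dot\delta=O(1)$, (5) also gives
$$\nu=O(1),\qquad \bar U-U(\delta)=O(1/\varepsilon),\qquad \dot\nu=\varepsilon(\dot\delta-\nu)+O(\varepsilon^4). \tag{9}$$

*Step 1: $\tilde\xi$ and $\tilde\zeta$ are $o(1)$.* Put $m=\nu-F(\xi)$. On $[t,t+1/\varepsilon_1]$, where $\varepsilon_1=\varepsilon(t)$,
$$\dot m=-\varepsilon_1m+\varepsilon_1(\dot\delta-F(\xi))+O(\varepsilon^3).$$
Variation of constants, integration by parts and (6) give $m(t')=e^{-\varepsilon_1(t'-t)}m(t)+o(1)$ on this interval. Iterating yields $m=o(1)$.

Consider
$$V=\varepsilon^3\bar U+G(\xi)+G(\zeta).$$
By (3), (8) and $\dot\varepsilon\le0$,
$$\dot V\le\varepsilon^3(-r\cdot m-D)=\varepsilon^3(o(1)-D).$$
We apply Lemma 4 with windows of length $\varepsilon_1^{-3}$, where $\varepsilon_1$ is the gain at the start of the window. On a window, $\varepsilon/\varepsilon_1=1+O(\varepsilon)$. In the slow time $s=\int\varepsilon^3dt$, the window has length between $1/2$ and $1$. Both $\xi-\zeta$ and $x=\varepsilon_1^3\delta$ are $O(1)$-Lipschitz in $s$.

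On a quiet window, $\int|\xi-\zeta|^2ds=o(1)$, so $\xi-\zeta=o(1)$ uniformly. Since $|d\zeta/ds|\le|\xi-\zeta|$, both $\zeta$ and $\xi$ vary by $o(1)$. By (3), the integral of $r\,ds$ over any subinterval is then $o(1)$. Using (1) and integrating by parts,
$$\gamma\int|x|\,ds\le-\int r\cdot x\,ds+O(\varepsilon^3)=o(1)\,(1+\max|x|).$$
The Lipschitz bound gives $\max|x|\le2\int|x|\,ds+O(1)$. Hence $\int|x|\,ds=o(1)$, and then $\max|x|=o(1)$.

Summing (6) shows that the increment of $x$ across the window is $F(\xi)+o(1)$. So $F(\xi)=o(1)$, and $\tilde\xi,\tilde\zeta=o(1)$ on the window. By (9), $\varepsilon^3\bar U=o(1)$ there too. Lemma 4 now gives $V=o(1)$. This proves the claim, and (7) becomes available.

*Step 2: $\tilde\xi=o(\varepsilon)$.* Put $m'=\nu-F(\xi)-\varepsilon J\bar r-\varepsilon(\delta-q)$. By (7) and (9),
$$\dot m'=\varepsilon\big(-m'-\varepsilon(\delta-q)+e_2\big)+O(\varepsilon^3).$$
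Thus $m'=o(\varepsilon)$ by (5), and
$$\nu=F(\xi)+\varepsilon J\bar r+o(\varepsilon). \tag{10}$$
Define
$$E=\varepsilon^3\big(\bar U+\tfrac12\bar r\cdot J\bar r\big)+G(\xi).$$
By (8), (10) and the symmetry of $J$, the terms $r\cdot F(\xi)$ and $r\cdot J\bar r$ cancel in $\dot E$. This leaves
$$\dot E\le\varepsilon^4\big(o(1)-\mu|\bar r|^2\big)+\varepsilon^3F(\xi)\cdot(\zeta-\xi). \tag{11}$$

We next determine what a small $\bar r$ implies. Let $\sigma=1+|\tilde\xi|/\varepsilon$. Then $\dot\delta=O(\varepsilon\sigma)$ and $\dot\sigma=O(\varepsilon^2\sigma)$. By (5), both $\delta-\bar\delta$ and $U(\delta)-\bar U$ are $O(\sigma)$. For $N=\bar U+\bar r\cdot\delta$, (1) gives
$$\dot N=-\varepsilon N+\varepsilon\big(U(\delta)+r\cdot\delta\big)+\bar r\cdot\dot\delta\le-\varepsilon N+O(\varepsilon\sigma).$$
So $N\le O(\sigma)$, and $\gamma(|\delta|-1)\le|\bar r||\delta|+O(\sigma)$. Consequently,
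$$|\bar r|\le\gamma/2\quad\Longrightarrow\quad|\delta|+|\bar\delta|=O(\sigma). \tag{12}$$

Take a window of length $\varepsilon^{-3/2}$ on which the mean of $|\bar r|^2$ is $o(1)$. Across it, $\xi$ varies by $O(\varepsilon^{3/2})$. Its first and last thirds each contain a time at which (12) applies. Integrating (10) between these times gives
$$|F(\xi)|=o(\varepsilon)+O(\varepsilon^{3/2}\sigma)=o(\varepsilon)+O(\varepsilon^{1/2}|\tilde\xi|).$$
Hence $\tilde\xi=o(\varepsilon)$ on the window. It follows that $\sigma=O(1)$ and $\dot\delta=O(\varepsilon)$, so $\delta$ and $\bar U$ are $O(\varepsilon^{-1/2})$ there. Therefore
$$E=o(\varepsilon^2)\quad\text{throughout such a window.} \tag{13}$$

We apply Lemma 4 twice with windows of this length. First take $W=(E+G(\zeta))/\varepsilon$. By Step 1, $E+G(\zeta)=o(1)$, so differentiating the denominator contributes $o(\varepsilon^3)$. Thus
$$\dot W\le\varepsilon^3\big(o(1)-\mu|\bar r|^2-D/\varepsilon\big).$$
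A quiet window satisfies (13) and contains a time with $D=o(\varepsilon)$. At that time, $W=o(1)$. Lemma 4 gives $G(\zeta)=o(\varepsilon)$.

By convexity, $F(\xi)\cdot(\zeta-\xi)\le G(\zeta)=o(\varepsilon)$. So (11) gives, for $W=E/\varepsilon^2$,
$$\dot W\le\varepsilon^2\big(o(1)-\mu|\bar r|^2\big).$$
Lemma 4 and (13) yield $E=o(\varepsilon^2)$, which proves the claim.

*Step 3: $\delta=o(1)$.* Now $\dot q=\varepsilon Jr+o(\varepsilon)$ and $\delta=q+O(\varepsilon)$. By Lemma 1,
$$\tfrac12\tfrac{d}{dt}(q\cdot J^{-1}q)=\varepsilon\,q\cdot r+o(\varepsilon)|q|\le\varepsilon\big(-U(q)+o(1)(1+|q|)\big). \tag{14}$$
Fix $\eta>0$. Once the $o(1)$ term is small, the right side is at most a negative constant times $\varepsilon$ whenever $|q|\ge\eta$. Since $\int^\infty\varepsilon=\infty$, we get $q=o(1)$, and so $\delta=o(1)$.

*Step 4: exact convergence.* By Step 3, $r=-Q\delta+o(|\delta|)$. Also $\Pi\xi=\xi$ for large $t$. Put
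$$u=\tilde\xi/\varepsilon,\quad z=q-Q^{-1}u,\quad Y=y/\varepsilon,\quad \Sigma=|z|+|\tilde\zeta|+|u|+|Y|.$$
Then $r=-u-Qz+o(\Sigma)$, $F(\xi)=\varepsilon(Ju+o(\Sigma))$ and $\dot\xi=O(\varepsilon^3\Sigma)$. Equations (3) and (7) become
$$\begin{aligned}
\dot z&=\varepsilon\big(-JQz+o(\Sigma)\big),\\
\dot{\tilde\zeta}&=\varepsilon^3\big(-\tilde\zeta+o(\Sigma)\big),\\
\dot u&=\varepsilon^2\big(-u-Qz+\tilde\zeta+o(\Sigma)\big),\\
\dot Y&=AY-B(u+Qz)+o(\Sigma).
\end{aligned}$$
The matrices $-JQ$ and $A$ are Hurwitz. Choose norms $\|\cdot\|_z$ and $\|\cdot\|_Y$ in which they contract strictly. For a small fixed $\alpha>0$, let
$$\Lambda=\max\{\|z\|_z,\ |\tilde\zeta|,\ \alpha|u|,\ \alpha^2\|Y\|_Y\}\asymp\Sigma.$$
After these weights are applied, every coupling term is at most $(O(\alpha)+o(1))\Lambda$ times the rate factor of its own equation. Hence any entry attaining the maximum decreases at a rate of at least $\lambda\varepsilon^3\Lambda$, for a fixed $\lambda>0$. The upper Dini derivative therefore satisfies $D^+\Lambda\le-\lambda\varepsilon^3\Lambda$ for large $t$, provided $\varepsilon_\infty$ is below some $\varepsilon^*$. Since $\delta$, $\dot\delta$ and $a-a^*$ are $O(\Lambda)$, the theorem follows. ∎

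### C. Sharpness of the conditions

Assumption 1 is necessary. If it fails, a small null vector of the form produces a second target with the same leaders and desired bearings. One closed loop cannot converge to both.

Condition (2) is sharp up to its endpoints in the following sense.

**Corollary 1.** Let Assumptions 1 and 2(a),(b) hold, with $\Psi_i=c_i+\varphi_i(\tau)h$ and $\varphi_i$ as in Assumption 3.

(i) If $|v_c-c_i|<\varphi_i(1)$ for all followers, then every sufficiently small constant gain keeps $\delta$ bounded. This holds even if $|v_c-c_i|\le\varphi_i(0)$.

(ii) Suppose that, under any command, all limit points of $|\dot p_i-c_i|$ lie in $[\varphi_i(0),\varphi_i(1)]$. If $|v_c-c_i|$ lies outside this interval, then no protocol solves Problem 1.

*Proof.* In (i), each $F_i$ has a zero $w_i^*$ in the open ball of radius 2. The convexity bounds of Lemma 2, Lemma 3(i) with $\theta=0$, and Step 1 need nothing more. They show that $V$ is bounded, and hence so is $\delta$, by (9) and (1). In (ii), $\dot p_i\to v_c$ is impossible. ∎

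Theorem 1 implies that the agents are separated after a finite time. It gives no clearance during the transient.

## IV. Formation Tracking Control of Asymmetric Vehicles

### A. Proposed formation tracking control protocol

Theorem 1 uses the fact that the steady-state map is exactly a gradient. To allow $\theta>0$, keep (4) and the cycles, start the common clock at $t=3$, and replace (3) by
$$\dot\xi_i=\frac{\varepsilon}{t}\,(r_i+\Pi\xi_i-\xi_i),\qquad \varepsilon=\frac1{\ln t}. \tag{15}$$
While $|\xi_i|\le2$, we have $\frac d{dt}(t\xi_i)=\xi_i+\varepsilon r_i$. Each follower thus requests the running average of its past requests, plus a small correction. As a result, $\delta$ is nearly $t$ times the steady velocity error, so the bearings reveal that error.

### B. Stability analysis

Define
$$\theta^*=\frac{\gamma}{2K(\gamma+L)\|J\|\|J^{-1}\|}.$$
This number depends on the target formation, the speed curves and the trim throttles. It does not depend on the vehicles' transient dynamics.

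**Theorem 2.** If Assumptions 1–3 hold with $\theta\le\theta^*$, then the protocol (15), (4) solves Problem 1.

*Proof.* The gain is admissible with $\varepsilon_\infty=0$, so $o(\cdot)$ has its usual meaning as $t\to\infty$. Since $\int^\infty\varepsilon/t=\infty$, we have $\xi=O(1)$. Also $\dot\xi=O(\varepsilon/t)=O(\varepsilon^3)$, so Lemma 3 applies.

Suppose that, for some function $\beta(t)$,
$$|\delta/t-F(\xi)|\le K\theta|F(\xi)|+\beta. \tag{16}$$
By (1), $r\cdot\delta\le-\gamma|\delta|+\gamma$. Also $(\gamma+L)K\theta\le\gamma/2$. Lemma 2 then gives
$$\frac{d}{dt}G(\xi)\le\frac\varepsilon t\,r\cdot F(\xi)\le\frac\varepsilon t\Big(-\frac\gamma2|F(\xi)|+O(\beta+1/t)\Big). \tag{17}$$

For each fixed $\eta\in(0,1)$, the variation of $\xi$ on $[\eta t,t]$ tends to zero. Summing (6) up to time $t$ therefore gives (16) with $\beta=o(1)$. By (17) and $|F|\asymp\sqrt G$, it follows that $\xi\to w^*$.

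Now (7) applies and $\Pi\xi=\xi$ for large $t$, so
$$\frac{d}{dt}\big(t\hat F(\xi)\big)=\hat F(\xi)+\varepsilon\hat Jr+o(\varepsilon)=\dot q+o(\varepsilon).$$
Since $\int^t\varepsilon\sim\varepsilon t$, this gives $\delta=t\hat F(\xi)+o(\varepsilon t)$. Hence (16) holds with $\beta=o(\varepsilon)$. For $W=G(\xi)/\varepsilon^2$, (17) and $\dot\varepsilon=-\varepsilon^2/t$ give
$$t\dot W\le\frac{-\gamma|F(\xi)|/2+2G(\xi)}{\varepsilon}+o(1)\le-\kappa\sqrt W+o(1)$$
for some $\kappa>0$. Here we used $G(\xi)=o(|F(\xi)|)$. Thus $W\to0$, and $\tilde\xi=o(\varepsilon)$.

It follows that $\dot q=\varepsilon\hat Jr+o(\varepsilon)$, where $\|\hat J-J\|\le K\theta\|J\|$. By (1), $|\delta||r|\le(L/\gamma)U(\delta)$. The choice of $\theta^*$ therefore gives
$$|q\cdot J^{-1}(\hat J-J)r|\le\tfrac12U(q)+O(\varepsilon).$$
So (14) holds with $U/2$ in place of $U$, and $\delta\to0$. Finally, $\dot\delta=O(\varepsilon)\to0$ by (7). ∎

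The total adaptation in (15) grows only like $\ln\ln t$. Theorem 2 shows that solvability survives asymmetry, but no useful rate is claimed for it.

## V. Examples

We verify the assumptions analytically. The following vehicles may be mixed in one fleet.

In any dimension, a linear velocity loop $\dot x=Ax+B\varphi(\tau)h$, $\dot p=c+Cx$, with $A$ Hurwitz and $-CA^{-1}B=I$, satisfies Assumptions 2 and 3 under (2). Its zeros and relative degree are unrestricted.

The planar examples need a real heading set point $\psi_d$. Every $T_0$ seconds, reset a stored angle $b$ to the argument of $h$ nearest to its previous value. Put
$$\psi_d=b+\arcsin\big(\sin(\arg h-b)\big).$$
The linear interpolant $\beta$ of the stored angles satisfies $|\dot\beta|\le\pi/T_0$ and $|\psi_d-\beta|\le2\pi$. If $h$ stays near a constant, then after one reset $\psi_d$ is a fixed smooth branch of $\arg h$.

It suffices to check two properties of the vehicle's velocities together with its heading error $\psi-\psi_d$:

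* **(P1)** Under any command, they eventually remain in a fixed compact set.
* **(P2)** For each constant $(\tau,\psi_d)$, they converge from that set to an equilibrium with Hurwitz linearization.

Indeed, the equilibria below depend continuously on the command, so compactness makes the attraction in (P2) uniform. Continuous dependence on the input over a finite interval then gives Assumption 2(b). Under (2), it also gives 2(c).

### A. Underactuated surface vessels

Consider the standard model [15] in a constant irrotational current $c$:
$$\begin{aligned}
\dot p&=c+R(\psi)(u,v)^\top,\qquad \dot\psi=\omega,\\
m_1\dot u&=m_2v\omega-D_1(u)+X,\\
m_2\dot v&=-m_1u\omega-D_2(v),\\
m_3\dot\omega&=(m_1-m_2)uv-D_3(\omega)+N.
\end{aligned}$$
Here $R(\psi)$ is the planar rotation, $m_k>0$, $D_k\in C^1$, $D_k(0)=0$ and $D_k'\ge d_k>0$. Use the autopilot
$$X=X_0+\tau(X_1-X_0),\qquad N=-k_p(\psi-\psi_d)-k_d\omega,$$
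where $0<X_0<X_1$ and $k_p,k_d>0$. It measures neither surge nor sway. Put $P_0=X_1/\min(d_1/m_1,d_2/m_2)$.

**Corollary 2.** Suppose that
$$m_1d_2(d_3+k_d)>|m_1-m_2|P_0^2,\qquad X_0<D_1(|v_c-c|)<X_1.$$
Then the vessel satisfies Assumptions 2 and 3 with $\theta=0$.

*Proof.* For $P=(m_1u,m_2v)$, the terms containing $\omega$ cancel, so
$$\tfrac12\tfrac{d}{dt}|P|^2\le X_1|P|\,(1-|P|/P_0).$$
Choose $P_1>P_0$ and $m_0>|m_1-m_2|$ with $m_1d_2(d_3+k_d)>m_0P_1^2$. The set $|P|\le P_1$ is invariant and is reached in finite time.

On this set, with $e=\psi-\beta$, we have $m_3\dot\omega=-k_pe-k_d\omega-D_3(\omega)+f$, where $f$ is uniformly bounded. Take $\Omega>\pi/T_0$ and $0<\kappa<k_d/(m_3\Omega)$. Let $\ell(e)=\Omega\tanh\kappa e$ and
$$H=\tfrac12k_pe^2+\tfrac12m_3(\omega+\ell)^2.$$
Then
$$\dot H=-k_pe(\ell+\dot\beta)+(\omega+\ell)\big(-k_d\omega-D_3(\omega)+f+m_3\ell'(e)(\omega-\dot\beta)\big).$$
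Both terms are bounded above. The first tends to $-\infty$ as $|e|\to\infty$, and the second as $|\omega|\to\infty$. This proves (P1).

For a constant command, let
$$W=\frac{m_0m_2}{2m_1}v^2+\frac{m_3}2\omega^2+\frac{k_p}2(\psi-\psi_d)^2.$$
Its derivative satisfies
$$\dot W\le-\frac{m_0d_2}{m_1}v^2+\frac{2m_0P_1}{m_1}|v||\omega|-(d_3+k_d)\omega^2,$$
which is negative definite in $(v,\omega)$. By the invariance principle, $v$, $\omega$ and $\psi-\psi_d$ tend to zero. Hence $u\to\varphi(\tau):=D_1^{-1}(X)$.

In the linearization, the surge equation decouples and is stable. The same $W$ proves that the remaining block is Hurwitz. This gives (P2), and the second hypothesis is (2). ∎

### B. Fixed-wing aircraft

Consider planar flight in a constant wind $c$, with lags in airspeed and turn rate:
$$\begin{aligned}
\dot p&=c+s(\cos\psi,\sin\psi)^\top, &\qquad \dot s&=k_1(\varphi(\tau)-s),\\
\dot\psi&=\omega, &\qquad \dot\omega&=k_2\big(\omega_{\max}\tanh(\psi_d-\psi)-\omega\big).
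\end{aligned}$$
Assume $k_1,k_2>0$ and $\omega_{\max}T_0>\pi$, with $\varphi$ as in Assumption 3. The envelope $\varphi(0)\le s\le\varphi(1)$, $|\omega|\le\omega_{\max}$ is invariant and attractive.

The variable $e=\psi-\beta+\omega/k_2$ satisfies $\dot e=-\omega_{\max}\tanh(e+f)-\dot\beta$, with $f$ eventually uniformly bounded. This gives (P1). For constant commands, the function
$$\tfrac12\omega^2+k_2\omega_{\max}\ln\cosh(\psi-\psi_d)$$
has derivative $-k_2\omega^2$, and the linearization is Hurwitz. This gives (P2).

For a localizable target, such a fleet can therefore solve Problem 1 if every required airspeed $|v_c-c_i|$ lies strictly between that aircraft's minimum and maximum speeds. By Corollary 1, it cannot if one of them lies outside the closed range.

## VI. Conclusion

With undirected sensing, a common frame, a localizable target and constant-velocity leaders, bearing-only formation tracking reduces to properties of individual vehicles. Each must settle under a held command, have an exponentially stable trim at the leaders' velocity, and have a symmetric or nearly symmetric steady response. One protocol then serves every such fleet. Transient collision avoidance, large asymmetries and maneuvering leaders are not settled here.
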